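# On the Learning Curve of the Perceptron, Nested Functions, and Minkowski's Question Mark

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the Perceptron algorithm actually learns under the uniform distribution on $\{0,1\}^n$. For nested functions the answer is given by Minkowski's question mark function. If the target accepts a fraction $p$ of the cube, then the number of updates needed to reach error $\epsilon$ is
$$\frac{n}{?^{-1}(p+\epsilon)-{?^{-1}(p-\epsilon)}}$$
up to a power of $\log(1/\epsilon)$. The number of examples is linear in $n$. Its exponent in $1/\epsilon$ is $\log_2(3+\sqrt5)=2.388\ldots$ for the worst nested function and $2.143\ldots$ for a random one. The previous upper bound was $O(n^2/\epsilon^3)$. We also prove a converse to the Perceptron mistake bound: for every individual target, with or without label noise, the usual hinge-loss bound on the mistakes in $T$ trials is attained, up to a factor $O(\log^2 nT)$ and an additive $n$.

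## 1 INTRODUCTION

Most of what is known about the Perceptron algorithm [14] takes the form of upper bounds. Novikoff [12] bounded its mistakes in terms of the margin of the data, and later work [4, 5] replaced the margin by the hinge loss of a comparison vector. These bounds are tight for suitably chosen data. That leaves open whether they describe what the algorithm does on a given target under a natural distribution.

Baum [2] showed that Perceptron learns origin-centered halfspaces from $O(n/\epsilon^3)$ examples drawn uniformly from the sphere. On the boolean cube, Schmitt [16] showed that an adversarial distribution makes it exponentially slow on the nested functions of Anthony, Brightwell and Shawe-Taylor [1]. Servedio [17] then proved that under the uniform distribution it learns these functions from $O(n^2/\epsilon^3)$ examples. His proof covers every *gradual* class, meaning one in which only an $O(\gamma)$ fraction of the cube lies within distance $\gamma$ of the separating hyperplane. (For nested functions a more careful estimate of the threshold in that proof gives $O(n/\epsilon^3)$.)

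Two growth rates for the weights of a nested function appear in [17]. The positive result uses powers of two, while a lemma aimed at Winnow shows that Fibonacci growth can be necessary. This suggests a question that seems not to have been asked: which growth rate does Perceptron pay for, and how does its speed depend on the pattern of connectives in the target? The question is specific to Perceptron, since a decision list learner [13] needs only $\tilde O(n/\epsilon)$ examples for every pattern.

We answer it as follows. Section 3 shows that random examples keep Perceptron's weight vector far from any fixed subspace of large codimension. Section 4 combines this with a continued fraction description of the weights to determine the number of updates for each nested function, and derives the exponents stated in the abstract. For the worst nested function we also determine the expected number of mistakes up to a constant factor. Section 5 proves the converse to the mistake bound for arbitrary targets. It implies that Servedio's $n^2/\epsilon^3$ is the right order for the average error on the majority function, and it measures how much Perceptron amplifies classification noise.

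## 2 PRELIMINARIES

Labelled examples $(x,y)$ are independent and identically distributed, with $x$ uniform on $\{0,1\}^n$ and $y\in\{-1,1\}$. In Section 4 we have $y=f(x)$ for a nested function $f$. In Sections 3 and 5 the law of $y$ given $x$ is arbitrary. Implied constants are absolute, and $\phi=(1+\sqrt5)/2$.

### 2.1 PERCEPTRON

Put $N=n+1$ and $X=(x,-1)$. The hypothesis $W=(w,\theta)$ predicts $1$ exactly when $W\cdot X\ge0$. Perceptron starts from $W_0=0$ and adds $yX$ to its hypothesis after each mistake. We write $W_t=(w_t,\theta_t)$ for the hypothesis after $t$ trials and $M_t$ for the number of mistakes in those trials. Every $W_t$ is an integer vector.

Let $d_j$ be the value of $|W\cdot X|$ at the $j$-th mistake. That mistake changes $\|W\|^2$ by $\|X\|^2-2d_j$, so
$$\|W_t\|^2+2\sum_{j\le M_t}d_j\le NM_t.\tag{1}$$
For any $U\in R^N$ we have
$$\sum_{\rm mistakes}yU\cdot X=U\cdot W_t\le\|U\|\sqrt{NM_t}\le\tfrac12\left(N\|U\|^2+M_t\right).$$
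This gives the standard hinge-loss bound (see [4, 5]):
$$M_t\le N\|U\|^2+2\sum_{\rm mistakes}(1-yU\cdot X)_+.\tag{2}$$

### 2.2 MEASURING THE COST OF LEARNING

Let $\mathrm{err}(W)$ be the probability that $W$ makes a mistake on a fresh example. As in [17], we count the examples used until an accurate hypothesis is first produced:
$$\tau_\epsilon=\min\{t:\mathrm{err}(W_t)<\epsilon\}.$$
The number of updates used is then $M_{\tau_\epsilon}$. We also study the *average error* $E[M_T]/T$, which is the expected error of a hypothesis chosen at random from the first $T$.

### 2.3 NESTED FUNCTIONS AND THE QUESTION MARK

We number the variables in the order in which they are tested, which is the reverse of the order in [17].

**Definition 1** *A function $f$ is* nested *if there are literals $z_i\in\{x_i,1-x_i\}$ and bits $b_1,\dots,b_n$, with $b_n=1$, such that $f(x)=2b_j-1$ for the least $j$ with $z_j=1$, and $f(x)=-1$ if there is no such $j$. It is* alternating *if $b_{i+1}\ne b_i$ for all $i$.*

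For $i<n$ the bit $b_i$ records whether the $i$-th connective is $\vee$ or $\wedge$. The acceptance probability $p=\Pr[f=1]$ has binary expansion $0.b_1\dots b_n$. We write $D_k$ for the subcube $z_1=\dots=z_k=0$.

Minkowski's function $?$ is the increasing homeomorphism of $[0,1]$ that maps the mediant of two Farey neighbors to the average of their images. It satisfies $?(x/(1+x))={?(x)}/2$ and $?(1-x)=1-{?(x)}$; see [15]. Define
$$\Delta(p,\epsilon)={?^{-1}(p+\epsilon)}-{?^{-1}(p-\epsilon)}.$$

Let $I_k$ be the closed interval of length $2^{-k}$ with left endpoint $0.b_1\dots b_k$. The endpoints of $?^{-1}(I_k)$ are Farey neighbors. If their denominators are $l_k$ and $r_k$, the interval has length $1/(l_kr_k)$. Taking mediants gives $(l_0,r_0)=(1,1)$ and
$$\binom{l_k}{r_k}=E_{b_k}\binom{l_{k-1}}{r_{k-1}},\qquad E_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad E_0=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
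Put $q_k=l_k+r_k$. Transposing $E_b$ has the same effect as exchanging the two coordinates, so the order of the product may be reversed:
$$q_k=(1,1)\,E_{b_1}\cdots E_{b_k}\,(1,1)^{\top}.\tag{3}$$
Induction shows that $q_k\le q_{k+1}\le2q_k$, and that $l_k$ and $r_k$ are within a factor $k+1$ of each other. It also shows that alternating bits maximize both $\max(l_k,r_k)$ and $\min(l_k,r_k)$. In that case they are consecutive Fibonacci numbers, so $q_k=\Theta(\phi^k)$.

**Lemma 1** *Let $2^{-n}\le\epsilon\le\min(p,1-p)/32$, and let $k\le n$ satisfy $|k-\log_2(1/\epsilon)|\le5$. Then $\Delta(p,\epsilon)$ and $q_k^{-2}$ agree up to a factor $\log^{O(1)}(1/\epsilon)$.*

**Proof:** Since $q_k\le q_{k+1}\le2q_k$, we may take $k=\lceil\log_2(1/\epsilon)\rceil$. The interval $[p-\epsilon,p+\epsilon]$ contains $I_k$. It is covered by $I_k$ together with at most two dyadic intervals of the same length on either side. The two denominators belonging to each of these intervals are within a factor $k+1$ of each other. Hence all of them are within a factor $k^{O(1)}$ of $q_k$. ■

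### 2.4 PROBABILITY FACTS

**Fact 1** *Let $s$ be uniform on $\{-1,1\}^n$, let $v$ be a unit vector, and let $P$ be an orthogonal projection of rank $r$.*

1. *$E\,e^{\lambda v\cdot s}\le e^{\lambda^2/2}$, and $\Pr[|v\cdot s|>a]\le2e^{-a^2/2}$ for $a\ge0$.*
2. *$\Pr[v\cdot s\ge1/2]\ge3/32$.*
3. *$E\,e^{-\lambda\|Ps\|^2}\le e^{-\lambda r+2\lambda^2n}$ for $0\le\lambda\le1/4$.*

Part 1 is Hoeffding's inequality. Part 2 is the Paley–Zygmund inequality applied to $(v\cdot s)^2$, together with symmetry. For part 3, let $g$ be a standard Gaussian vector. Part 1 gives
$$E\,e^{\lambda\|(I-P)s\|^2}=E\,e^{\sqrt{2\lambda}\,g\cdot(I-P)s}\le(1-2\lambda)^{-(n-r)/2}\le e^{(n-r)(\lambda+2\lambda^2)},$$
and $\|Ps\|^2=n-\|(I-P)s\|^2$.

## 3 PERCEPTRON CANNOT KEEP ITS WEIGHTS NEAR A SUBSPACE

Each update disturbs the weights in directions that have nothing to do with the target. The algorithm partly repairs this damage, because examples on which the disturbance points the wrong way are more likely to be mistakes. The next lemma shows that the repair cannot keep up until the disturbance has length nearly $n$.

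**Lemma 2** *Let $L\ge1$ and $n\ge512L$. Let $P$ be an orthogonal projection of $R^n$, of rank at least $n/2$, that annihilates $(1,\dots,1)$. Put*
$$\rho(m)=\tfrac1{128}\sqrt{n\cdot\min\{m,\,n/L\}}.$$

1. *With probability at least $1-e^{-L}$, we have $\|Pw_t\|\ge\rho(M_t)$ for every $t\le\tau_{e^{-L}}$ with $M_t\le e^{n/128}$.*
2. *If $L=3\ln(2nT)$, then with probability at least $0.99$ we have $\|Pw_t\|\ge\rho(M_t)$ for every $t\le T$.*

**Proof:** Write $s=2x-(1,\dots,1)$, so that $2Px=Ps$. Let $v_m$ be the value of $2Pw$ after $m$ updates. Each update adds $\pm Ps$ to it. After time $\tau_{e^{-L}}$, continue the sequence $v_m$ artificially by adding $Ps$ for fresh uniform $s$. Given the past, the $s$ used in any step has density at most $e^L$ with respect to the uniform distribution, because a genuine update conditions on an event of probability at least $e^{-L}$.

Let $Z_m=\|v_m\|^2$ and $\lambda=32L/n\le1/16$. We have $Z_{m+1}\ge Z_m-2|v_m\cdot s|+\|Ps\|^2$. By Cauchy–Schwarz and Fact 1,
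$$\begin{aligned}
E[e^{-\lambda Z_{m+1}}\mid\text{past}]&\le e^{L-\lambda Z_m}\left(2e^{8\lambda^2Z_m}\right)^{1/2}\left(e^{-\lambda n+8\lambda^2n}\right)^{1/2}\\
&\le e^{-6L}\,e^{-\lambda(1-4\lambda)Z_m}.
\end{aligned}$$
By Jensen's inequality, $\alpha_m=E\,e^{-\lambda Z_m}$ satisfies $\alpha_{m+1}\le e^{-6L}\alpha_m^{1-4\lambda}$. Put $\bar m=\min\{m,n/(128L)\}$. Since $\alpha_0=1$,
$$\ln\alpha_m\le-6L\,\frac{1-(1-4\lambda)^m}{4\lambda}\le-3L\bar m.$$
Markov's inequality now gives
$$\Pr[Z_m<n\bar m/32]\le e^{-2L\bar m}\le e^{-2Lm}+e^{-n/64}.$$
The sum of these bounds over $1\le m\le e^{n/128}$ is at most $e^{-L}$. Since $n\bar m/128\ge\rho(m)^2$, part 1 follows.

For part 2, note that $M_T\le T\le e^{n/128}$. The probability that an update occurs after time $\tau_{e^{-L}}$ and by time $T$ is at most $Te^{-L}$, and $(T+1)e^{-L}\le0.01$. ■

## 4 PERCEPTRON LEARNS NESTED FUNCTIONS ALONG THE QUESTION MARK

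The main result of this section gives the number of updates for each nested function.

**Theorem 1** *There is a constant $C$ such that the following holds. Let $f$ be nested, let $p=\Pr[f=1]$, let $2^{-n}\le\epsilon\le\min(p,1-p)/32$, and put $L=\ln(1/\epsilon)$. Then*
$$E[M_{\tau_\epsilon}]\le\frac{L^C\,n}{\Delta(p,\epsilon)}\qquad\text{and}\qquad\Pr\left[M_{\tau_\epsilon}\ge\frac{n}{L^C\,\Delta(p,\epsilon)}\right]\ge1-\epsilon.$$

### 4.1 THE WEIGHTS OF A NESTED FUNCTION

Fix $k\le n$. For nonzero $z\in\{0,1\}^k$, let $y(z)$ be the value that $f$ takes when its first $k$ literals equal $z$. We say that $A(z)=a_0+\sum_{i=1}^ka_iz_i$ *has margin $\gamma$* if $y(z)A(z)\ge\gamma$ for every $z\ne0$. We write $\|A\|_1=\sum_{i\ge1}|a_i|$.

Recursions for such weights, and their Fibonacci extremal case, are classical [6, 11, 17]. We need a version that puts no constraint on $A(0)$.

**Lemma 3**

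1. *Some $A$ with margin $1$ has $a_0=0$ and $\|A\|_1=q_k-2$.*
2. *If $b_1,\dots,b_k$ are not all equal, every $A$ with margin $\gamma>0$ has $\|A\|_1\ge\gamma q_k/(k+2)$.*
3. *If the bits alternate and $k\ge3$, every $A$ with margin $\gamma>0$ has $|a_1|=\Omega(\gamma\phi^k)$.*

**Proof:** By scaling, take $\gamma=1$. Define the column vector $h_j=(h_j^+,h_j^-)$ by
$$h_j^\pm=1+\max\{\pm A(z):z_1=\dots=z_j=0\}.$$
Then $h_0^++h_0^-=\|A\|_1+2$. On the points whose first $1$ is in position $j$, the margin condition says that $a_j\ge h_j^-$ if $b_j=1$, and that $a_j\le-h_j^+$ if $b_j=0$. In both cases it implies
$$h_{j-1}\ge E_{b_j}h_j$$
coordinatewise. Equality holds when $h_j$ is positive and $a_j$ meets its bound exactly.

For part 1, take $a_0=0$, so that $h_k=(1,1)$. Choose $a_k,\dots,a_1$ in turn to meet their bounds exactly, and apply (3).

For part 2, let $j<k$ be the last index with $b_j\ne b_{j+1}$. The $j$-th and $(j+1)$-st unit vectors have opposite labels, so $h_{j-1}\ge(2,2)$. By (3), $\|A\|_1\ge2q_{j-1}-2\ge q_{j-1}$. Step $j$ of the mediant construction creates an endpoint with denominator $q_{j-1}$, and steps $j+1,\dots,k$ move only the other endpoint. Hence $q_k\le(k+2)q_{j-1}$.

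For part 3, we have $j=k-1$, so $h_1\ge E_{b_2}\cdots E_{b_{k-2}}(2,2)^\top$. Both coordinates of this vector are $\Omega(\phi^k)$, and $|a_1|$ is at least one of them. ■

For $k<n$, let $U^{(k)}\in R^N$ represent the function $A$ of part 1 in the variables $x_i$. Let $U^{(n)}$ represent $2A-1$. Then $\|U^{(k)}\|^2\le8q_k^2$ and $|U^{(k)}\cdot X|\le2q_k$, and
$$f(x)\,U^{(k)}\cdot X\ge1\ \text{ off }D_k,\qquad f(x)\,U^{(k)}\cdot X\ge0\ \text{ on }D_k.\tag{4}$$
For $k=n$ the first inequality holds everywhere.

The next lemma says that an accurate hypothesis must overpower its own weights on the later variables.

**Lemma 4** *Let $W=(w,\theta)$ be an integer vector with $\mathrm{err}(W)\le2^{-k}/16$, and let $R$ be the Euclidean norm of its weights on $x_{k+1},\dots,x_n$. Then some $A$ with margin $\max(R,1)/4$ has coefficients $a_1,\dots,a_k$ equal, up to sign, to the first $k$ weights of $W$.*

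**Proof:** Let $A(z)$ be the mean of $W\cdot X$ given the first $k$ literals. Then $W\cdot X=A(z)+\frac R2\,v\cdot s$, where $v$ is a unit vector and $s$ is a uniform sign vector independent of $z$. Given any $z$, the conditional error is at most $1/16$.

If $R>0$ then $R\ge1$. If some $z\ne0$ had $y(z)A(z)<R/4$, Fact 1 would make its conditional error at least $3/32$. So $A$ has margin $R/4$.

If $R=0$ then $A$ takes integer values and predicts every $z\ne0$ correctly. So $A+\frac12$ has margin $\frac12$. ■

### 4.2 COUNTING UPDATES

**Proof of Theorem 1:** Write $\tau=\tau_\epsilon$. For the upper bound, take $k=\min\{n,\lceil\log_2(4/\epsilon)\rceil\}$. By (4), the expected hinge loss of $U^{(k)}$ on one example is at most $\epsilon/4$. Each trial up to $\tau$ is a mistake with conditional probability at least $\epsilon$. Hence (2) gives
$$E[M_{\min(\tau,T)}]\le8Nq_k^2+\tfrac12E[M_{\min(\tau,T)}],$$
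and also $\epsilon\,E[\min(\tau,T)]\le E[M_{\min(\tau,T)}]$. Letting $T\to\infty$,
$$E[M_\tau]\le16Nq_k^2,\qquad E[\tau]\le16Nq_k^2/\epsilon.\tag{5}$$
These two bounds hold for every $0<\epsilon<1$.

For the lower bound, choose $k$ with $16\epsilon\le2^{-k}<32\epsilon$. Since $2^{-k}<\min(p,1-p)$, the bits $b_1,\dots,b_k$ are not all equal. We claim that with probability at least $1-\epsilon$,
$$M_\tau=\Omega(nq_k^2/L^5).\tag{6}$$

Put $M=M_\tau$. Let $S$ be the sum of the absolute values of the first $k$ weights of $W_\tau$, and let $R$ be the norm of the remaining weights. Lemmas 3 and 4 give
$$S\ge\frac{\max(R,1)\,q_k}{4(k+2)}.$$
An update changes each weight by at most one, so $S\le kM$. By (1) we also have $S^2\le kNM$.

If $n<512L$, the last inequality gives $M=\Omega(q_k^2/(nL^3))$, which implies (6).

Otherwise let $P$ project onto the vectors that are supported on coordinates $k+1,\dots,n$ and have sum zero. By Lemma 2, with probability at least $1-\epsilon$ one of the following holds.

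- $M>e^{n/128}$. Then $M\ge(n/256)\epsilon^{-2}$, while $q_k\le2^{k+1}\le1/\epsilon$.
- $R\ge\sqrt{nM}/128$. Then $0<S\le kM$ gives $M=\Omega(nq_k^2/L^4)$.
- $R\ge n/(128\sqrt L)$. Then $S^2\le kNM$ gives $M=\Omega(nq_k^2/L^4)$.

This proves (6). The theorem follows from (5), (6) and Lemma 1. ■

### 4.3 COUNTING EXAMPLES

Put
$$\kappa=1+2\log_2\phi=\log_2(3+\sqrt5)=2.388\ldots$$

**Theorem 2**

1. *Every nested function has $E[\tau_\epsilon]=O(n\epsilon^{-\kappa})$. If $f$ is alternating and $2^{-n}\le\epsilon\le1/128$, then $\tau_\epsilon\ge n\epsilon^{-\kappa}/\log^{O(1)}(1/\epsilon)$ with probability at least $0.9$.*
2. *Let $b_1,b_2,\dots$ be an infinite sequence with $q_k=2^{\beta k/2+o(k)}$, where $\beta>0$. If the first $n-1$ bits of $f$ are $b_1,\dots,b_{n-1}$, then $\tau_\epsilon=n\epsilon^{-1-\beta+o(1)}$ with probability $1-o(1)$. Here $\epsilon\to0$, uniformly in $n\ge\log_2(1/\epsilon)$.*
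3. *Every $\beta\in(0,\kappa-1]$ occurs. Independent fair bits almost surely give*
$$\beta=2\int_0^1\log_2(1+x)\,d?(x)=1.1432\ldots$$

Both constants are known from the study of $?$. The number $1/(\kappa-1)$ is its Hölder exponent, found by Salem [15]. The reciprocal of the constant in part 3 is Kinney's dimension $0.8747\ldots$ of the measure $d?$; see [7], and [10] for the numerical value.

**Proof:** The upper bounds in parts 1 and 2 follow from (5) and Markov's inequality. For the lower bounds, let $k$ be as in (6), and let $\mu=\Omega(nq_k^2/L^5)$ be the bound obtained there. Suppose that $16Nq_j^2\le\mu$. By (2) and (4), making $\mu$ mistakes requires at least $\mu/4$ examples from $D_j$. Markov's inequality gives
$$\Pr[\tau_\epsilon\le T]\le\epsilon+4T2^{-j}/\mu.$$
In part 1 we can take $j=k-O(\log L)$ and $T=\mu2^j/80$. If this $j$ is less than one, then $\epsilon$ is bounded below by a constant and $\tau_\epsilon\ge M_{\tau_\epsilon}\ge\mu$ is enough. In part 2 we can take $j=(1-o(1))k$ and $T=\mu2^j/L$. Here the hypothesis on $p$ in Theorem 1 holds for small $\epsilon$, because $\beta>0$ forces both bits to occur.

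For part 3, alternating bits give $\beta=\kappa-1$. Given a smaller $\beta>0$, choose $b_{k+1}\ne b_k$ when $q_k<2^{\beta k/2}$, and choose $b_{k+1}=b_k$ otherwise. A stretch of $m$ changes multiplies $q_k$ by $\Omega(\phi^m)$, and a stretch of $m$ repetitions multiplies it by at most $m+1$. Thus $q_k2^{-\beta k/2}$ stays between two positive constants depending on $\beta$.

Finally, put $\xi_k=l_k/q_k$. If $b_{k+1}=0$, then $\xi_{k+1}=\xi_k/(1+\xi_k)$ and $q_{k+1}/q_k=1+\xi_k$. If $b_{k+1}=1$, then $\xi_{k+1}=1/(2-\xi_k)$ and $q_{k+1}/q_k=2-\xi_k$. The functional equations of $?$ show that $?(\xi_k)=0.b_kb_{k-1}\dots b_11$ in binary.

Extend the fair bits to a two-sided sequence. By uniform continuity, $\xi_k$ differs by $o(1)$ from $?^{-1}(0.b_kb_{k-1}\dots)$, which is stationary with law $d?$. The ergodic theorem and the symmetry $x\mapsto1-x$ now give $\frac1k\log_2q_k\to\int_0^1\log_2(1+x)\,d?(x)$. ■

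Taking $\epsilon=2^{-n}$ shows that exact identification of an alternating function takes $(3+\sqrt5)^n$ examples, up to a polynomial factor.

### 4.4 THE EXACT ORDER IN THE WORST CASE

For the average error we can remove the logarithms.

**Theorem 3** *There is a constant $C$ such that, for alternating $f$ and $2\le n\le T\le2^{n/C}$,*
$$E[M_T]/T=\Theta\left((n/T)^{1/\kappa}\right).$$
*The upper bound holds for every nested function.*

**Proof:** Let $k$ be the largest integer with $n(2\phi^2)^k\le T$, and put $H=T2^{-k}=\Theta(n\phi^{2k})$. By (2) and (4), $E[M_T]=O(H)$ for every nested function. We must show that $E[M_T]=\Omega(H)$ when $f$ alternates. Taking $C$ large makes $n$ large and $k+\log n$ a small fraction of $n$.

Let $P$ project onto the vectors of sum zero that are supported on the coordinates beyond $n/4$. Put $R_t=\|Pw_t\|$ and $\zeta_t=Pw_{t-1}\cdot x^t/R_{t-1}$, where $x^t$ is the $t$-th example and $\zeta_t=0$ if $R_{t-1}=0$. The proof shows that $R_t=\Omega(n)$ for much of the run.

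*Step 1: mistakes are not usually large deviations of $\zeta_t$.* Let $J_t$ be the number of $j\in\{1,\dots,k\}$ with $x^t\notin D_j$. By (4), the number of mistakes outside $D_j$ is at most $U^{(j)}\cdot W_T=O(\phi^j\sqrt{nM_T})$. Hence $E\sum_{\rm mistakes}J_t=O(H)$.

Also $\Pr[J_t=i]\le2^{i-k}$. Given the past, $\zeta_t$ is independent of $J_t$ and satisfies $\Pr[\zeta_t^2>u]\le2e^{-2u}$. So $E(\zeta_t^2-J_t)_+\le\sum_i2^{i-k}e^{-2i}=O(2^{-k})$. Summing over $t$,
$$E\sum_{\rm mistakes}\zeta_t^2=O(H).\tag{7}$$

*Step 2: few mistakes are made while $R_t$ is small.* For $\delta\ge1/(128\sqrt n)$, let $Y(\delta)$ count the mistakes made by hypotheses with $R\le\delta n$. By Fact 1, outside an event of probability $Te^{-n/128}$, every example has $\|Px\|^2\ge n/16$. In that case each mistake changes $R^2$ by at least
$$n/16-2R|\zeta|\ge n/32-32R^2\zeta^2/n.$$

Consider the potential $\min\{R^2,\delta^2n^2+n\}$. A mistake counted by $Y(\delta)$ raises it by at least $n/32-32\delta^2n\zeta^2$. An update moves $R$ by at most $\sqrt n$. So any other mistake can lower the potential only if $R=O(\delta n)$, and then only by $O(\delta^2n\zeta^2)$.

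The potential never exceeds $O(\delta^2n^2)$, so $Y(\delta)=O(\delta^2)(n+\sum_{\rm mistakes}\zeta_t^2)$. The exceptional event contributes at most $T^2e^{-n/128}\le1$ to the expectation. By (7),
$$E[Y(\delta)]=O(\delta^2H).\tag{8}$$

*Step 3: little time is spent while $R_t$ is small.* Call $t<T$ *regular* if $M_t\le100E[M_T]$ and $R_t\ge\sqrt n/128$. The first mistake takes at most four trials in expectation. By Markov's inequality and Lemma 2, the expected number of times that are not regular is at most $0.02T+4\le T/4$.

At a regular time, (1) gives $\|W_t\|=O(n\phi^k)$. Suppose also that $R_t>\delta n/2$, where $1/(128\sqrt n)\le\delta\le1$. Apply Lemma 4 and part 3 of Lemma 3 at depth $j=k+\log_\phi(1/\delta)+O(1)\le n/4$. If the error were at most $2^{-j}/16$, the first weight would exceed the bound on $\|W_t\|$. Since $\log_\phi2<3/2$, we conclude that
$$\mathrm{err}(W_t)=\Omega(2^{-k}\delta^{3/2}).\tag{9}$$

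By (8) and (9), the expected number of regular times with $\delta n/2<R_t\le\delta n$ is $O(\sqrt\delta\,T)$. Sum this over dyadic $\delta\le\delta_0$. For a small enough constant $\delta_0$, the total is at most $T/4$. So in expectation at least $T/2$ times are regular and have $R_t>\delta_0n$. By (9), each of them has error $\Omega(2^{-k})$. ■

## 5 THE PERCEPTRON MISTAKE BOUND IS TIGHT FOR EVERY TARGET

In Section 4 the bound (2) turned out to be essentially exact. We now show that this does not depend on the target being nested.

### 5.1 PREVIOUS WORK

The lower bounds in [16, 17] use targets whose integer weights must be large. Kivinen, Warmuth and Auer [8] proved that irrelevant variables can cost Perceptron $\Omega(n)$ mistakes on an adversarial sequence. For spherically symmetric examples, calculations from statistical mechanics give error of order $(n/T)^{1/3}$ in the limit of large $n$ [3, 9]. Those calculations track the balance between disturbance and repair that Lemma 2 bounds in finite dimension. We know of no earlier lower bound that matches (2) target by target.

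### 5.2 OUR RESULT

Let $\ell(U)=E(1-yU\cdot X)_+$ and
$$B(T)=\min_U\left\{N\|U\|^2+2T\ell(U)\right\}.$$

**Theorem 4** *There is a constant $C$ such that for all $n$ and $T$, and every law of $y$ given the uniform example $x$,*
$$\frac{B(T)}{C\ln^2(2nT)}-n\ \le\ E[M_T]\ \le\ B(T).$$

The upper bound is (2). For the lower bound, duality supplies a distribution of examples on which no short vector has a large average signed margin. Lemma 2 shows that Perceptron's activations on these examples are nevertheless large in absolute value. They must therefore often have the wrong sign.

For the proof, put $L=3\ln(2nT)$ and $\Lambda(W)=E(-yW\cdot X)_+$.

### 5.3 TWO LEMMAS

The first lemma handles small $n$, using only the integrality of the weights.

**Lemma 5** $B(T)\le10N^2E[M_T]+2N$.

**Proof:** Define $U_t$ by $U_t\cdot X=2W_t\cdot X+1$. This is an odd integer whose sign is the prediction of $W_t$, so $\ell(U_t)\le2\,\mathrm{err}(W_t)+2\Lambda(W_t)$. By (1), $\|U_t\|^2\le8NM_T+2$. We also have $\sum_{t<T}E\,\mathrm{err}(W_t)=E[M_T]$, and (1) gives $\sum_{t<T}E\Lambda(W_t)\le NE[M_T]/2$. Now average the inequality $B(T)\le N\|U_t\|^2+2T\ell(U_t)$ over $t<T$ and take expectations. ■

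The second lemma says that a distribution of bounded density is spread out in most directions.

**Lemma 6** *Let $n\ge512L$, and let $G$ be a distribution on $\{0,1\}^n$ with density at most $T$ relative to the uniform distribution. There is a projection $P$ as in Lemma 2 such that*
$$E_G|W\cdot X|\ge\frac{\|Pw\|}{8\sqrt L}$$
*whenever $\|W\|^2\le NT$ and $\|Pw\|\ge1/8$.*

**Proof:** Put $S=(2x_1-1,\dots,2x_n-1,1)$. Multiplying $S$ by a random sign makes it uniform on $\{-1,1\}^N$, so Fact 1 applies to even functions of $S$.

Let $F$ be the span of the eigenvectors of $\Sigma=E_G[SS^\top]$ with eigenvalue below $1/2$, and let $\Pi$ project onto $F$. By Jensen's inequality and Fact 1,
$$e^{-\lambda\dim F/2}\le E_G\,e^{-\lambda\|\Pi S\|^2}\le Te^{-\lambda\dim F+2\lambda^2N}.$$
Taking $\lambda=1/16$ gives $\dim F\le32\ln T+N/4\le n/2-1$. Let $P$ project onto the vectors $v\in R^n$ of sum zero with $(v,0)\perp F$. Its rank is at least $n/2$.

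Write $W\cdot X=a\cdot S$, so that the first $n$ coordinates of $a$ form $w/2$. The vector $a'=a-\Pi a$ has length at least $\|Pw\|/2$. With $u=a'/\|a'\|$ we get
$$E_G[(a\cdot S)(u\cdot S)]=a^\top\Sigma u\ge\|a'\|/2\ge\|Pw\|/4.$$
The event $|u\cdot S|>\sqrt{2L}$ has $G$-probability at most $2Te^{-L}$, and the integrand is at most $N^{3/2}T^{1/2}$ in absolute value. This event therefore contributes at most $1/160\le\|Pw\|/20$. Its complement contributes at most $\sqrt{2L}\,E_G|W\cdot X|$. The lemma follows because $5\sqrt2<8$. ■

### 5.4 COMBINING THE ESTIMATES

**Proof of Theorem 4:** If $n<512L$, the result follows from Lemma 5. So assume $n\ge512L$.

Let $U$ attain $B(T)$. The optimality condition gives a function $g(x,y)\in[0,1]$ with
$$NU=T\,E[g\,yX],\qquad(1-yU\cdot X)_+=g\cdot(1-yU\cdot X).$$
Put $K=T\,E[g]$. Then $0\le T\ell(U)=K-N\|U\|^2$, and consequently
$$K\le B(T)\le2K,\qquad\|E[g\,yX]\|\le\sqrt{NK}/T.$$
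We may assume $K\ge2^{24}nL$, since otherwise the claimed lower bound is negative for large $C$.

Let $G$ be the law of $x$ after the labelled examples are reweighted by $g/E[g]$. Its density is at most $T/K\le T$, so Lemma 6 supplies a projection $P$. Put $\mu=2^{-24}K/L^2$. Call $t<T$ *active* if $1\le M_t<\mu$ and $\|Pw_t\|\ge\rho(M_t)$.

We have $|W\cdot X|=yW\cdot X+2(-yW\cdot X)_+$. At an active time, Lemma 6 and (1) therefore give
$$2\Lambda(W_t)\ge E[g|W_t\cdot X|]-E[g\,yW_t\cdot X]\ge\frac KT\cdot\frac{\rho(M_t)}{8\sqrt L}-\frac{N\sqrt{KM_t}}T.$$
Since $K\ge2^{24}\max\{nL,M_tL^2\}$, the second term is at most half of the first. Thus
$$\frac{\Lambda(W_t)}{\rho(M_t)}\ge\frac K{32T\sqrt L}.\tag{10}$$

On the other hand, (1) gives $d_2+\dots+d_{j+1}\le Nj$, where a mistake that does not occur by time $T$ has $d_i=0$. Since $1/\rho$ is nonincreasing, summation by parts yields
$$\begin{aligned}
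E\sum_{t\ \rm active}\frac{\Lambda(W_t)}{\rho(M_t)}&\le E\sum_{1\le j<\mu}\frac{d_{j+1}}{\rho(j)}\le N\sum_{1\le j<\mu}\frac1{\rho(j)}\\
&\le512\left(\sqrt{n\mu}+\mu\sqrt L\right)\le\frac{2^{-14}K}{L^{3/2}}.
\end{aligned}$$
Comparing with (10), the expected number of active times is at most $T/100$.

The vector with $U\cdot X\equiv1$ shows that $B(T)\le N+4T\Pr[y=-1]$. Hence $\Pr[y=-1]\ge100/T$, and the expected number of times with $M_t=0$ is at most $T/100$.

If $M_T<\mu$ and the event in part 2 of Lemma 2 holds, then every $t<T$ is active or has $M_t=0$. By Markov's inequality this has probability at most $0.02$. So with probability at least $0.97$ we have $M_T\ge\mu\ge2^{-25}B(T)/L^2$. ■

### 5.5 TWO APPLICATIONS

Theorem 4 reduces the learning curve to a convex minimization. We first apply it to majority, which is gradual.

**Corollary 1** *Let $f$ be the majority function on an odd number $n\ge3$ of variables, and let $n^2\le T\le n^{7/2}$. Then $B(T)=\Theta(T\epsilon)$, where $\epsilon=(n^2/T)^{1/3}$.*

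**Proof:** For the upper bound take $U=a(1,\dots,1,n/2)$ with $a=1/(\epsilon\sqrt n)$. Then $N\|U\|^2=O(n^2/\epsilon^2)=O(T\epsilon)$ and $\ell(U)=O(\epsilon)$.

For the lower bound, symmetry and strict convexity show that the minimizer has the form $(a,\dots,a,\theta)$. There are three cases.

- If $|\theta|\le|a|n/4$, then $U\cdot X$ does not change sign on $\sum x_i\ge n/4$, so $\ell(U)=\Omega(1)$.
- If $|\theta|>|a|n/4$ and $|a|\ge1/(\epsilon\sqrt n)$, then $N\|U\|^2=\Omega(n^2/\epsilon^2)$.
- If $|a|<1/(\epsilon\sqrt n)$, consider any odd $i\le\epsilon\sqrt n$. The hinge losses on the two layers $\sum x_j=(n\pm i)/2$ add up to at least $2-ai\ge1$. Each layer has probability $\Omega(n^{-1/2})$, so $\ell(U)=\Omega(\epsilon)$. ■

In this range, then, average error $\epsilon$ takes $n^2/\epsilon^3$ examples up to logarithmic factors. This matches the bound of [17] for gradual classes.

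Experiments in [17] suggest that Perceptron cannot learn under classification noise on the sphere. On the cube we can compute the size of the effect.

**Corollary 2** *Let $f$ be alternating, with each label flipped independently with probability $\eta\le1/2$. Let $T\ge n\ge3$, and suppose that*
$$\epsilon=(n/T)^{1/\kappa}+\eta^{1/\log_2(1+\sqrt5)}$$
*is at least $2^{-n}$. Then $B(T)=\Theta(T\epsilon)$.*

**Proof:** Choose $3\le k\le n$ with $2^{-k}=\Theta(\epsilon)$. The definition of $\epsilon$ gives $n\phi^{2k}+T\eta\phi^k=\Theta(T\epsilon)$. The upper bound follows from $\ell(U^{(k)})\le2^{-k}+\eta(1+2q_k)$.

For the lower bound, it is enough to consider $U$ with $\ell(U)<2^{-k}/4$. Its noise-free hinge loss is then below $2^{-k}/2$. By Jensen's inequality, the mean of $U\cdot X$ given the first $k$ literals has margin $1/2$. Lemma 3 shows that the first weight $u_1$ of $U$ has $|u_1|=\Omega(\phi^k)$. Finally, $N\|U\|^2\ge nu_1^2$ and $\ell(U)\ge\eta E|U\cdot X|\ge\eta|u_1|/2$. ■

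Once the noise term dominates, Perceptron therefore turns a noise rate $\eta$ into a mistake rate $\eta^{0.590\ldots}$, up to the factor $\log^2(nT)$ of Theorem 4.

## 6 CONCLUSION

Under the uniform distribution on the cube, the classical mistake bound describes Perceptron's behavior on each target. For nested functions that description is Minkowski's question mark function.

Several gaps remain. Theorem 3 is tight up to a constant, but Theorem 1 and part 1 of Theorem 2 lose powers of $\log(1/\epsilon)$. We also do not know whether the logarithmic factor in Theorem 4 is necessary. Our results concern the first accurate hypothesis and the average hypothesis, and they do not show that the last hypothesis is accurate. Finally, Lemma 2 relies on additive updates, and it would be interesting to know whether the mistake bound for Winnow has a similar converse.

## References

[1] M. Anthony, G. Brightwell, and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Applied Math.,* 61:1-25, 1995.

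[2] E. B. Baum. The perceptron algorithm is fast for nonmalicious distributions. *Neural Computation,* 2:248-260, 1990.

[3] M. Biehl and P. Riegler. On-line learning with a perceptron. *Europhysics Letters,* 28:525-530, 1994.

[4] Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning,* 37:277-296, 1999.

[5] C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning,* 53:265-299, 2003.

[6] J. R. Isbell. A class of majority games. *Quart. J. Math.,* 7:183-187, 1956.

[7] J. R. Kinney. Note on a singular function of Minkowski. *Proc. Amer. Math. Soc.,* 11:788-794, 1960.

[8] J. Kivinen, M. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence,* 97:325-343, 1997.

[9] C. W. H. Mace and A. C. C. Coolen. Statistical mechanical analysis of the dynamics of learning in perceptrons. *Statistics and Computing,* 8:55-88, 1998.

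[10] G. Mantica. Minkowski's question mark measure. *J. Approximation Theory,* 222:74-109, 2017.

[11] S. Muroga. Threshold Logic and its Applications. Wiley-Interscience, New York, 1971.

[12] A. Novikoff. On convergence proofs on perceptrons. In "Symposium on the Mathematical Theory of Automata," pages 615-622, 1962.

[13] R. Rivest. Learning decision lists. *Machine Learning,* 2:229-246, 1987.

[14] F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review,* 65:386-408, 1958.

[15] R. Salem. On some singular monotonic functions which are strictly increasing. *Trans. Amer. Math. Soc.,* 53:427-439, 1943.

[16] M. Schmitt. Identification criteria and lower bounds for Perceptron-like learning rules. *Neural Computation,* 10:235-250, 1998.

[17] R. A. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In "12th Conference on Computational Learning Theory," pages 296-307, 1999. See also: Perceptron, Winnow, and PAC learning. *SIAM J. Computing,* 31(5):1358-1369, 2002.
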